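# Harvesting Without a Horizon: The Optimal Pathwise Rate for Average-Epoch Constrained Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Tupayachi, Li and Das (2026) certify that a finite sequence of priced equilibria is an average-epoch constrained Nash profile, up to a term measuring price dispersion. We ask how fast *all prefixes of one run* can approach this solution concept. With $d$ shared budgets, the optimal almost-sure rate after $M$ epochs is

$$
\rho_d(M)=(\ln M\cdot\ln\ln M\cdot\ln\ln\ln M\cdots)^{-1/d},
$$

where the product contains every iterated logarithm exceeding one. For one budget and sampled costs, we attain this rate without any continuity assumption on the equilibrium solver. For several budgets, we attain it under a Hölder-type condition that permits jumps. Every procedure almost surely misses any faster rate in some fixed two-player game, even with noiseless costs when $d\ge2$. If the solver's response is merely continuous and $d\ge2$, no almost-sure rate can be guaranteed. A known horizon permits polynomial rates in all these cases.

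## 1 Introduction

The regulator of a commons rarely knows after how many seasons its record will be examined. Whenever that happens, the record should be nearly within budget and nearly immune to unilateral deviation.

Tupayachi, Li and Das (2026), henceforth TLD, formalize these requirements for $M$ reset episodes. Their Nash criterion lets a deviating harvester move consumption between episodes, so their certificate charges for variation in the price. They do not show that this charge vanishes. They also caution that their horizon-tuned cooperative bounds do not justify a decreasing step size within one run. We ask what the strategic criterion permits in a single run with no announced end.

For a team, the absence of a horizon is harmless. Reward shortfalls and budget excesses add across consecutive runs, so one can restart with doubled horizons. In a game, two exact equilibrium sequences supported by different prices can concatenate to a poor one, because a harvester can trade budget between them.

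The price must therefore satisfy two competing requirements. It must move, because a price that appears to balance the budget may be rejected by finer measurements. It must also move slowly: in the worst case, error $e$ permits a displacement of only $O(e)$ per *doubling* of time.

We determine the resulting rate. Our procedure surveys prices far ahead of need and walks through nested connected sets of nearly balancing prices. A packing argument shows that steps of lengths $w_n$ suffice to cross any such set once $\sum_n w_n^d$ exceeds a constant. For the converse, we hide the equilibrium at one end of a narrowing corridor whose volume is proportional to the same sum.

### 1.1 Related work and position

TLD is the closest work, and builds on the Lagrangian game method of Das et al. (2025). We use its solution concept and the comparison inequality behind its Theorem 1. We know of no earlier horizon-free rate or lower bound for this concept.

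Mannor, Tsitsiklis and Yu (2009) prove an impossibility result for average-feasible comparators under adversarial constraints. Our games are fixed over time. Doubling preserves polynomial regret bounds (Besson and Kaufmann, 2018), and requiring last-iterate convergence in bandit games costs a polynomial factor (Fiegel et al., 2026). Here a polynomial rate becomes logarithmic.

Several ingredients have precedents. Brattka et al. (2019) use nested connected sets in the computable analysis of Brouwer's theorem. Hiding a zero at the end of a path goes back to Hirsch, Papadimitriou and Vavasis (1989), and Chen and Teng (2007) use random paths. Our games copy a price by indifference, as in the gadgets of Daskalakis, Goldberg and Papadimitriou (2009). The full sequence of iterated logarithms appears in unbounded search (Bentley and Yao, 1976). Our contribution is the sharp speed at which an equilibrium can be followed, and its dependence on the number of budgets.

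## 2 A Commons with Several Budgets and Its Solution Concept

Throughout, $\|\cdot\|$ is the maximum norm, $B(x,R)$ is its closed ball, and a bar denotes an average over epochs $k=1,\dots,M$.

Player $i$ has a policy class $\mathcal P_i$ and a bounded episodic value $J_i(\pi)$. A profile has expected depletion $C(\pi)\in[0,1]^d$ and excess $g(\pi)=C(\pi)-\varepsilon$, where $\varepsilon\in[0,1]^d$ is the budget. TLD treat $d=1$.

**Definition 1 (Prefix error).** The error $\mathrm{err}_M$ of $\pi^1,\pi^2,\dots$ is the least $e\ge0$ such that $\overline{g(\pi^k)}\le e\mathbf 1$ and

$$
\overline{J_i(\tilde\pi_i^k,\pi_{-i}^k)}\le\overline{J_i(\pi^k)}+e
$$

for every player $i$ and every deviation sequence satisfying $\overline{g(\tilde\pi_i^k,\pi_{-i}^k)}\le0$.

Thus the prefix is an $(\mathrm{err}_M,\mathrm{err}_M)$-profile in the sense of TLD's Definition 1.

A *solver* assigns to each price $\lambda\in Q=[0,1]^d$ a $\delta$-Nash profile $\mathcal O(\lambda)$ of the game with payoffs $J_i-\lambda\cdot g$. Its *response* is $f(\lambda)=g(\mathcal O(\lambda))$.

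A *procedure* may randomize and call the solver freely. In each epoch it executes a profile, which need not be a solver output, and observes $\widehat C_k\in[0,1]^d$. Costs are *sampled* if this observation is conditionally unbiased for $C(\pi^k)$, and *exact* if it equals $C(\pi^k)$. The procedure is given neither the cost function nor a horizon.

We use two assumptions.

**(A) High prices restrain depletion.** If $\|\lambda\|\ge1/2$, then $\lambda\cdot f(\lambda)\le0$.

**(R) Grids resolve the response.** There are known $L\ge1$ and $\beta\in(0,1]$ such that, for every $\lambda\in Q$ and $h\in\{1,\frac12,\frac14,\dots\}$, some $v\in Q\cap h\mathbb Z^d$ satisfies

$$
\max\{\|v-\lambda\|,\ \|f(v)-f(\lambda)\|\}\le Lh^\beta .
$$

Suppose one player has reward range $R$ and can force $g\le-\sigma\mathbf 1$ against any opponents. Then $\lambda\cdot f(\lambda)\le R+\delta-\sigma\|\lambda\|_1$. Hence the uniform unilateral Slater condition, which gives every player this ability, implies (A) after a change of reward units.

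Assumption (R) is used only when $d\ge2$. It holds if $f$ is Hölder on each of finitely many convex pieces with nonempty interior.

Define

$$
P(u)=\begin{cases}1,&0\le u\le1,\\ uP(\ln u),&u>1,\end{cases}
\qquad
\Phi(u)=\int_0^u\frac{dv}{P(v)},
$$

and put $\rho_d(M)=P(\ln M)^{-1/d}$ and $w_n=P(n)^{-1/d}$.

## 3 Horizon-Free Policy Sequences and Guarantees

*Block* $n$ consists of epochs $2^n,\dots,2^{n+1}-1$. Set

$$
n_j=\lceil\Phi^{-1}(j/3)\rceil,\qquad \tau_j=n_{j+1}^{-2}.
$$

Let $h_j$ be the largest power of $1/2$ with $Lh_j^\beta\le\tau_j$, taking $L=\beta=1$ when $d=1$. Write $G_j=Q\cap h_j\mathbb Z^d$.

*Survey* $j$ executes $\mathcal O(v)$ for $\lceil\tau_j^{-3}\rceil$ epochs at each $v\in G_j$. It records the mean observed excess $\hat f_j(v)$, rounded coordinatewise to the nearest multiple of $\tau_j$. Extend $\hat f_j$ to $Q$ by multilinear interpolation. With $\Pi$ the projection onto $Q$, put

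$$
\widehat F_j(x)=\hat f_j(\Pi x)-(x-\Pi x),\qquad x\in\mathbb R^d.
$$

A *witness* for $x$ is a probability distribution $\mu$ on $\{v\in G_j:\|v-\Pi x\|<4\tau_j\}$ such that

$$
\Big\|\sum_v\mu(v)\hat f_j(v)-(x-\Pi x)\Big\|<4\tau_j .
$$

Let $U_j$ be the open set of points having a witness. A *region* of survey $j$ is defined as follows.

- For $d\ge2$, it is a connected component of $U_j$ on which $\widehat F_j$ has nonzero Brouwer degree.
- For $d=1$, it is an interval $[a,b]$ with endpoints in $h_j\mathbb Z\cap[-2,3]$, such that $\widehat F_j(a)>2\tau_j$, $\widehat F_j(b)<-2\tau_j$, and $|\widehat F_j|\le2\tau_j$ at its interior grid points.

**Algorithm 1: Survey and walk**

Fix a sufficiently large $j_0=j_0(d,L,\beta)$. Run survey $j_0$, choose a region $K_{j_0}$ and a point $x_{n_{j_0}}\in K_{j_0}$, and execute solver outputs until block $n_{j_0}$. Then, for $j=j_0,j_0+1,\dots$:

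1. Run survey $j+1$ at the start of block $n_j$.
2. Choose one of its regions $K_{j+1}$, inside $K_j$ if possible, and a point $x_{n_{j+1}}\in K_{j+1}$.
3. If $K_{j+1}\subseteq K_j$, join $x_{n_j}$ to $x_{n_{j+1}}$ by points $x_n\in K_j$ with $\|x_{n+1}-x_n\|\le25w_n$. Otherwise keep $x_n=x_{n_j}$ for $n<n_{j+1}$.
4. Fill each block $n\in[n_j,n_{j+1})$ with profiles $\mathcal O(v)$, in the proportions of a survey-$j$ witness for $x_n$.

**Theorem 1 (Horizon-free guarantee).** Assume (A), and also (R) if $d\ge2$. There is a constant $A=A(d,L,\beta)$ such that Algorithm 1 with sampled costs satisfies

$$
\mathrm{err}_M\le\delta+A\rho_d(M)
$$

for all sufficiently large $M$, almost surely. The bound also holds in expectation for every $M$. With exact costs it holds surely for every $M$.

Appendix A gives the proof.

In TLD's one-budget setting, the only requirement is that the solver respect the budget at high prices. It may select among equilibria arbitrarily, and the prices need not converge.

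If $M$ is known, one survey followed by one witness gives expected error $\delta+O(M^{-1/(d+4)})$ without (R). We record this only for comparison and do not optimize its exponent. The next theorem shows that the loss from not knowing $M$ is unavoidable.

**Theorem 2 (No faster pathwise rate).** Fix $d\ge1$, a procedure, and a function $\psi(M)=o(\rho_d(M))$. There is a one-step, two-player game with sampled costs in which, almost surely,

$$
\mathrm{err}_M\ge\psi(M)\quad\text{for infinitely many }M.
$$

The policy classes are boxes of actions, and rewards and costs are Lipschitz. The game satisfies uniform unilateral Slater, (A), and (R) with $L=\beta=1$. At each price in $Q$ it has a unique equilibrium, which the solver returns exactly. For $d\ge2$, the conclusion also holds with exact costs.

Appendix C.3 gives the proof.

The procedure may know the rewards and every priced equilibrium in advance. The obstruction is therefore a property of Definition 1, and cannot be removed by improving the solver or the certificate.

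Theorem 1 treats one budget differently from several. This difference is necessary.

**Theorem 3 (Continuity is insufficient for two budgets).** Fix $d\ge2$, a procedure, and any function $\psi(M)\to0$. There is a one-step, two-player game in which almost surely $\mathrm{err}_M\ge\psi(M)$ infinitely often, even with exact costs. The game satisfies uniform unilateral Slater and (A), has unique priced equilibria, and has a continuous response.

Appendix C.4 gives the proof.

On a line, a verified sign change survives every later measurement. In higher dimensions, an apparent zero can be cancelled through a tube too thin to have been observed, forcing the price to jump.

Finally, the one-budget barrier already appears in a small matrix game.

**Proposition 1 (A four-action obstruction).** There is a family of two-player, one-budget games with four actions per player and mixed policies, differing only by a constant $\theta$ added to the cost. They satisfy uniform unilateral Slater. For an absolute $c>0$, every procedure with sampled costs satisfies

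$$
\sum_{n=N+1}^{8^N}\ \max_{\theta=\pm4^{-N}}\mathbb E_\theta\,\mathrm{err}_{2^n}\ge c
\qquad\text{for all large }N.
$$

In particular, $\sup_\theta\mathbb E_\theta\,\mathrm{err}_M$ is not $o(\rho_1(M))$.

Appendix B.2 gives the proof. It allows solver calls at all nonnegative prices. It therefore covers TLD's projected update with any step-size schedule, as well as proportional–integral price control.

## 4 Scope and Limits

The results count epochs and make no claim of computational efficiency. For $d\ge2$, optimality concerns sample paths, and we do not claim that the expectation bound is optimal. For $d=1$, the lower bounds require sampled costs.

The hard games are constructed examples, and we prove no lower bound for the Gordon–Schaefer fishery itself. TLD show that unilateral Slater fails there, so (A) must be checked for the chosen solver.

## 5 Conclusion

Allowing deviations to move budget between episodes ties the present price to its entire history. A regulator with a deadline can search and then commit. Without a deadline, it must follow the balancing prices slowly, and the best guaranteed pathwise rate is $\rho_d(M)$.

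## Appendix A: Complete proof of the guarantee

Implicit constants in this appendix depend only on $d,L,\beta$. Each survey has finitely many outcomes, so the algorithm's choices can be fixed in advance. Expectations of $\mathrm{err}_M$ are read as outer expectations if necessary.

### A.1 The rate function and the schedule

**Lemma 1.** The function $P$ is continuous and nondecreasing, and $P(2u)\le4P(u)$. For $t,u\ge1$,

$$
u\le P(u)\le u^2,\qquad
\Phi(e^u)=\Phi(u)+1,\qquad
\Phi(tu)-\Phi(u)\le\frac{\ln t}{P(\ln u)}.
$$

*Proof.* Continuity, monotonicity and $P(u)\ge u$ follow from the recursion. Away from the breakpoints, $E(u)=uP'(u)/P(u)$ satisfies $E(u)=1+E(\ln u)/\ln u$ for $u>1$. Thus $E=1$ on $(1,e)$, $E\le2$ on $(e,e^e)$, and inductively $E\le1+2/e$ thereafter. Integration gives both upper bounds on $P$.

Substituting $v=e^s$ gives $\int_1^{e^u}dv/P(v)=\Phi(u)$. Finally, $P(v)\ge vP(\ln u)$ for $v\ge u$. ∎

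Put $u_j=\Phi^{-1}(j/3)$. Lemma 1 gives $u_{j+2}=e^{u_{j-1}}$ and $u_j/u_{j-1}\to\infty$. Hence $\ln n_{j+2}=o(n_j)$, and for large $j$,

$$
n_{j+1}\ge2n_j,\qquad
\tau_{j+1}\le\tau_j/4,\qquad
\tau_j\le w_{n_{j+1}},\qquad
\sum_{n=n_j}^{n_{j+1}-1}w_n^d\ge\tfrac14. \tag{1}
$$

Survey $j+1$ lasts $n_{j+2}^{O(1)}\le2^{n_j/2}$ epochs, so it fits in block $n_j$.

Call survey $j$ *accurate* if $\|\hat f_j-f\|\le\tau_j$ on $G_j$. By Azuma–Hoeffding, for large $j$ it is inaccurate with probability at most

$$
2d|G_j|e^{-1/(2\tau_j)}\le e^{-1/(4\tau_j)}. \tag{2}
$$

Choose $j_0$ so that these statements, $\tau_j\le1/16$, and $25w_{n_j}\le1$ hold for all $j\ge j_0-1$. Then $\|\hat f_j\|\le3/2$ and $U_j\subseteq[-2,3]^d$.

### A.2 Witnesses, regions and slow crossings

**Lemma 2 (Witnesses nearly balance the budget).** If survey $j$ is accurate, each of its witnesses satisfies

$$
\sum_v\mu(v)f(v)\le9d\tau_j\mathbf 1,\qquad
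\sum_v\mu(v)\,v\cdot f(v)\ge-9d\tau_j .
$$

*Proof.* Let $\mu$ witness $x$, and put $\lambda=\Pi x$ and $y=\sum_v\mu(v)f(v)$. Then $\|y-(x-\lambda)\|\le5\tau_j$. Since $\lambda_t(x_t-\lambda_t)\ge0$, every coordinate satisfies $\lambda_ty_t\ge-5\tau_j$. Also,

$$
\Big|\lambda\cdot y-\sum_v\mu(v)\,v\cdot f(v)\Big|\le4d\tau_j .
$$

This proves the second assertion.

If $\lambda_t<1$, then $x_t\le\lambda_t$ and $y_t\le5\tau_j$. If $\lambda_t=1$, (A) applies throughout the support of $\mu$. Then $\lambda\cdot y\le4d\tau_j$, so $y_t\le4d\tau_j+5(d-1)\tau_j$. ∎

**Lemma 3 (Regions persist).** Every survey has a region, and each region of survey $j$ is a path-connected subset of $U_j$. If surveys $j$ and $j+1$ are accurate, every region of the former contains a region of the latter.

*Proof for $d=1$.* We have $\widehat F_j(-2)\ge1/2$ and $\widehat F_j(3)\le-1/2$. Inside any grid interval satisfying the two endpoint inequalities, a shortest such interval is a region.

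Every point $x$ of a region is within $h_j$ of a point $x'$ with $|\widehat F_j(x')|\le2\tau_j$. Indeed, take an interior grid point if there is one, and a zero otherwise. The interpolation weights at $\Pi x'$ witness $x$, with support distance at most $2h_j$ and error at most $2\tau_j+h_j$.

For accurate surveys, $|\widehat F_{j+1}-\widehat F_j|\le\tau_j+\tau_{j+1}$ on $h_j\mathbb Z$. By (1), the endpoints of a region satisfy the next survey's endpoint inequalities. Take a shortest interval again.

*Proof for $d\ge2$.* Interpolation weights witness every zero of $\widehat F_j$. Since $\widehat F_j(x)=-x+O(1)$, its degree on a large ball is $(-1)^d$. Its compact zero set meets finitely many components of $U_j$, so one of them has nonzero degree. These components are open and therefore path-connected.

Suppose both surveys are accurate. By (R), each $v\in G_{j+1}$ has an image $v'\in G_j$ with

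$$
\|v-v'\|\le\tau_j,\qquad \|\hat f_{j+1}(v)-\hat f_j(v')\|\le3\tau_j .
$$

Pushing witnesses forward under this map shows that $U_{j+1}\subseteq U_j$.

A zero of $(1-t)\widehat F_j+t\widehat F_{j+1}$, for $t\in[0,1]$, also lies in $U_j$. To witness it, mix the two interpolation distributions after pushing the second forward. The boundary of a region $K_j$ is disjoint from $U_j$, so

$$
\deg(\widehat F_{j+1},K_j)=\deg(\widehat F_j,K_j)\ne0 .
$$

Additivity gives a component of $U_{j+1}$ inside $K_j$ with nonzero degree. ∎

**Lemma 4 (Slow crossing).** Let $K\subseteq[-2,3]^d$ be path-connected. Suppose $1\ge b_0\ge\dots\ge b_{T-1}>0$ and $\sum_i b_i^d>6^d$. Then any two points of $K$ are joined by points $x_0,\dots,x_T\in K$ with $\|x_{i+1}-x_i\|\le b_i$.

*Proof.* Take a path $\gamma:[0,1]\to K$ between them. Set $t_0=0$, $x_i=\gamma(t_i)$, and

$$
t_{i+1}=\max\{t:\|\gamma(t)-x_i\|\le b_i\}.
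$$

If $t_T<1$, then $\|x_{i'}-x_i\|\ge b_i$ whenever $i'>i$. The open cubes of side $b_i$ centered at $x_i$, for $i<T$, are then disjoint. They lie in a cube of side $6$, contradicting the volume assumption. ∎

Since $25^d/4>6^d$, (1) and Lemma 4 justify step 3 of the algorithm.

### A.3 Full proof of Theorem 1

By Carathéodory's theorem, witnesses may have at most $d+1$ atoms. At the $t$-th use of a witness within a block, execute an atom maximizing $t\mu(v)$ minus its previous count. Every deficit stays above $-1$, and the deficits sum to zero after each epoch. Thus every prefix of the block follows the prescribed proportions up to $O(1)$ epochs.

Write $\pi^k=\mathcal O(v_k)$ and $g_k=f(v_k)$. Consider an admissible deviation with excesses $g'_k$. As in TLD, the equilibrium inequalities give, for every $\ell\in Q$,

$$
\text{average gain}\le\delta+\overline{v\cdot(g'-g)}
\le\delta+d\,\overline{\|v-\ell\|}-\overline{v\cdot g}. \tag{3}
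$$

The second inequality uses $\ell\cdot\overline{g'}\le0$. In particular, $\mathrm{err}_M\le\delta+2d$ always, which handles the finitely many initial horizons.

Let $M$ lie in block $n\in[n_j,n_{j+1})$, where $j>j_0$, and suppose surveys $j-1,j,j+1$ are accurate. Blocks before $n/2$ and survey epochs together contribute $O(2^{-n/2})$ to each average.

Every remaining block $m\in[n/2,n]$ uses a witness from survey $j-1$ or $j$, with tolerance at most $w_m\le4w_n$. Lemma 2 and the rounding bound give

$$
\bar g\le O(w_n)\mathbf 1,\qquad -\overline{v\cdot g}\le O(w_n).
$$

By Lemma 3, the algorithm makes no jump in these blocks. Hence $\|x_m-x_n\|\le100(n-m)w_n$. Block $m$ has weight at most $2^{m-n}$, so for $\ell=\Pi x_n$,

$$
\overline{\|v-\ell\|}
\le O(2^{-n/2})+O(w_n)\sum_{m\le n}2^{m-n}(1+n-m)=O(w_n).
$$

Now (3) gives $\mathrm{err}_M\le\delta+O(w_n)$, and $w_n=O(\rho_d(M))$ by Lemma 1.

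By (2) and Borel–Cantelli, almost surely all but finitely many surveys are accurate. With exact costs, all are. The probability that one of the three required surveys fails is at most $3e^{-n_j^2/4}=O(n_{j+1}^{-2})=O(w_n)$, which proves the expectation bound. ∎

For the known-horizon comparison, run one survey with tolerance and mesh $\tau\asymp M^{-1/(d+4)}$, then use one witness throughout. The survey lasts $O(\tau^{-d-3})$ epochs, so (2), Lemma 2 and (3) give expected error $\delta+O(\tau)$.

## Appendix B: Games in which the price is visible

From now on, implicit constants depend only on $d$.

### B.1 The games and a converse certificate

Put $a=1/16$, $X=[-3a,a]^d$, $Y=[-1,2]^d$, and $\varepsilon=\frac12\mathbf 1$. Let $o$ denote the opponent of $i\in\{1,2\}$. Player $i$ chooses $(x^i,z^i,p^o)\in X\times Y\times Y$. Define

$$
J_i=p^i\cdot x^i-p^o\cdot x^o-\phi(z^i-p^i),\qquad
g=x^1+x^2+f(\zeta),\qquad \zeta=\frac{z^1+z^2}{2}.
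$$

We use $\phi(u)=\|u\|$ for Theorem 2 and $\phi(u)=3\cdot\mathbb 1\{u\ne0\}$ for Theorem 3. The unknown function $f:Y\to[-a,a]^d$ will satisfy

$$
\|f(\lambda)-f(\lambda')\|\le\frac{\phi(\lambda-\lambda')}{16d},
\qquad
f(\lambda)=\kappa\Big(\frac{\mathbf 1}{4d}-\lambda\Big)
\text{ outside }\Big[\frac1{8d},\frac3{8d}\Big]^d, \tag{4}
$$

for some $\kappa>0$. Costs lie in $[0,1]^d$, and sampled costs have Bernoulli coordinates. Either player can force $g\le-a\mathbf 1$ by taking $x^i=-3a\mathbf 1$.

At a price $\lambda\in Q$, (4) makes $z^i=p^i$ strictly optimal. The pair $(x^i,p^i)$ must then be a saddle point of $(p^i-\lambda)\cdot x^i$. Since $0$ and $\lambda$ are interior to $X$ and $Y$, the unique equilibrium is

$$
x^i=0,\qquad z^i=p^i=\lambda .
$$

The solver thus reveals nothing about $f$, and its response is $f$ restricted to $Q$. Assumption (A) follows from (4), because $\lambda\cdot\mathbf 1/(4d)\le\|\lambda\|/4\le\lambda\cdot\lambda$ when $\|\lambda\|\ge1/2$.

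**Lemma 5 (Small error forces one balancing price).** For any sequence of profiles, put $m_M=\bar\zeta$. Then

$$
\overline{\|\zeta-m_M\|}+\big\|\overline{f(\zeta)}\big\|=O(\mathrm{err}_M),
\qquad
\|m_{2M}-m_M\|=O(\mathrm{err}_{2M}).
$$

*Proof.* Write $e=\mathrm{err}_M$ and $Z_i=\overline{\phi(z^i-p^i)}$.

Replacing every $z^i_k$ by $p^i_k$ gains $Z_i$ and leaves average excess at most $b\mathbf 1$, where $b=e+Z_i/(16d)$. Now move every $x^i_k$ a fraction $b/(a+b)$ of the way to $-3a\mathbf 1$. This restores exact feasibility and loses at most $8db$. Hence $Z_i-8db\le e$, so $Z_i=O(e)$.

Next let player $i$ keep $z^i$ and maximize $\overline{p^i\cdot x'}$ over $x'_k\in X$, subject to $\overline{x'}\le\bar x^i-\bar g$. This deviation is admissible. The linear program is feasible because $\bar x^i-\bar g\ge-2a\mathbf 1$. By duality, its value is

$$
\min_{\ell\ge0}\Big\{\overline{s(p^i-\ell)}+\ell\cdot(\bar x^i-\bar g)\Big\},
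\qquad s(y)=\max_{x\in X}y\cdot x\ge a\|y\|.
$$

The objective increases in each coordinate beyond $2$, so it has a minimizer $\ell^i\in[0,2]^d$.

The player can simultaneously replace $p^o$ by a constant minimizing $p\cdot\bar x^o$ over $Y$, without changing costs. Add the two players' deviation inequalities. Their realized bilinear rewards cancel, leaving

$$
\sum_i\Big[\overline{s(p^i-\ell^i)}
+\max_{p\in Y}(\ell^i-p)\cdot\bar x^i-\ell^i\cdot\bar g\Big]\le2e .
$$

Since $\bar g\le e\mathbf 1$, separating positive and negative parts gives

$$
\sum_i\Big[a\,\overline{\|p^i-\ell^i\|}
+\sum_t\big((\bar x^i_t)^++(2-\ell^i_t)(\bar x^i_t)^-+\ell^i_t(\bar g_t)^-\big)\Big]
\le(2+4d)e. \tag{5}
$$

Every term is nonnegative. For $\ell=(\ell^1+\ell^2)/2$, (5) and the bound on $Z_i$ give $\overline{\|\zeta-\ell\|}=O(e)$. The same bound follows with $m_M$ in place of $\ell$.

Write $\bar f=\overline{f(\zeta)}=\bar g-\bar x^1-\bar x^2$. If $\ell_t\ge1/(16d)$, (5) gives $\bar f_t\ge-O(e)$. Otherwise, by Markov's inequality and (4), $f_t(\zeta_k)\ge0$ in all but an $O(e)$ fraction of epochs, giving the same conclusion.

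If $\ell_t\le1/2$, both $\ell^i_t$ are at most $1$, and (5) gives $\bar f_t\le O(e)$. Otherwise Markov's inequality and (4) give this bound.

Finally, $\|m_M-m_{2M}\|\le M^{-1}\sum_{k\le2M}\|\zeta_k-m_{2M}\|=O(\mathrm{err}_{2M})$. ∎

### B.2 Full proof of Proposition 1

Take $d=1$, delete $z^i$ and its penalty, and let $f\equiv\theta\in[-a,a]$. Restrict $(x^i,p^o)$ to the four corners of $X\times Y$. Mixed policies affect expected rewards and costs only through their means, which range over $X\times Y$. Priced equilibria do not depend on $\theta$, so fix one solver for the whole family.

Put $\zeta=(p^1+p^2)/2$, using these means. The proofs of (5) and of the bound on $|m_{2M}-m_M|$ apply unchanged.

Let $\theta_0=4^{-N}$ and $e=\mathrm{err}_M$. If $\theta=-\theta_0$, (5) gives $(\bar g)^-\ge\theta_0-O(e)$. Both $\ell^i$ are therefore $O(e/\theta_0)$, and $m_M\le O(e/\theta_0)$.

If $\theta=\theta_0$, some $i$ has $(\bar x^i)^-\ge(\theta_0-e)/2$. Then $2-\ell^i=O(e/\theta_0)$, and $m_M\ge1-O(e/\theta_0)$.

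Let $S$ be the sum in the proposition. We may assume $S\le1$, so some term, indexed by $n^*$, is at most $1/(8^N-N)=o(\theta_0)$. Put

$$
D_n=\mathbb E_{\theta_0}m_{2^n}-\mathbb E_{-\theta_0}m_{2^n}.
$$

Then $D_{n^*}\ge1-o(1)$. The two runs can be coupled to agree for $2^N$ epochs except with probability $2^{N+1}\theta_0$, so $D_N=o(1)$. Telescoping gives $D_{n^*}-D_N\le O(S)$, and hence $S\ge c$.

The final assertion follows because $\sum_{n=N+1}^{8^N}1/P(n)\le\Phi(8^N)-\Phi(N)=1+o(1)$. ∎

## Appendix C: Complete proofs of the pathwise lower bounds

For large $N$, set $N'=\lceil\exp(4^{(d+1)N})\rceil$. Let $r$ be the power of two in $[w_{N'},2w_{N'})$, and let $H=4^Nr$. Lemma 1 gives

$$
\sum_{n=N}^{N'}w_n^d\le2+o(1),\qquad
N'H^d\le2^d4^{-N},\qquad 2^NH\to0. \tag{6}
$$

### C.1 Moving a zero without revealing its destination

Let $d\ge2$, and let $F_0$ be one of the fields

$$
-y,\qquad
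-y+\operatorname{clip}_{[-1,1]}(2y_1)\operatorname{clip}_{[0,1]}(3-\|y\|)\,\mathbf e_1. \tag{7}
$$

Normalize degrees so that the zero of $-y$ has index $1$. The second field has zeros $-\mathbf e_1,0,\mathbf e_1$, with indices $1,-1,1$. Put $\nu_0=F_0/\|F_0\|$.

Let $\omega$ be a uniform random sign. From each zero, start a nearest-neighbor walk in $H\mathbb Z^d\cap B(0,1)$. It first takes $2^N$ steps in direction $\mathbf e_2$ and retraces them; call this part its *trunk*. Its remainder may depend on $\omega$.

Assume that the walks together visit each vertex at most three times. Assume also that the indices of the walks ending at any vertex sum to zero, except at one *destination*, where they sum to one.

**Lemma 6 (Hidden transport).** There are a random point $q$ within $H-r$ of the destination and a random $O(1/r)$-Lipschitz field $\nu$ with the following properties.

1. On $B(q,r/4)$, $\nu(y)=4(q-y)/r$. Elsewhere $\|\nu\|=1$.
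2. At distance at least $2H$ from the walks, $\nu=\nu_0$.
3. Every deterministic algorithm making $2^N$ adaptive evaluations of $\nu$ has a reference run that uses only randomness independent of $\omega$. Except with probability $O(2^{-N})$, its actual run equals the reference run and avoids $B(q,r/4)$.

*Proof.* Tile space by cells of side $r$ centered on $r\mathbb Z^d$. Perturb every noninitial point of every walk by an independent uniform offset in $\{0,r,\dots,H-r\}^d$. Walks with a common endpoint share their last offset. Let $q$ be the perturbed destination.

*Link* $i$ joins perturbed points $i-1$ and $i$ through the cells, changing coordinates in order. A given cell can belong only to links whose unperturbed endpoint is within $2H$. There are at most $3\cdot5^d$ such links. Send each starting index along its links, obtaining a bounded integer flow across faces.

On each face with nonzero flow, modify $\nu_0$ while fixing its values on the face's boundary. First precompose with a Lipschitz map that fixes this boundary and collapses a central subface to a point. On that subface, insert a sphere-valued map with the resulting constant boundary value and with degree equal to the flow. Orient it to transfer degree from the departure cell to the arrival cell. The flows are bounded, so these face maps are $O(1/r)$-Lipschitz.

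Every cell now has boundary degree zero, except the cell at $q$, which has degree one. Keep $\nu_0$ in cells having no base zero and no modified face. Fill the other degree-zero cells with unit vectors. In the last cell, prescribe $4(q-y)/r$ on $B(q,r/4)$ and fill the surrounding shell with unit vectors. Lemma 9 makes these fillings $O(1/r)$-Lipschitz. Choose them by a fixed rule depending only on the cell and its face flows. This proves properties 1 and 2.

For the reference run, assign each query a cell containing it. Answer query $k$ by applying the same rule to the flow of the first $k$ links of each walk, or answer zero if the rule does not apply. This uses only trunk offsets.

Query $k$ depends only on offsets numbered below $k$. It is therefore independent of both endpoints of each link $i>k$. Every cell center on that link shares its first coordinate with the terminal point or its last coordinate with the initial point. Thus the query's cell belongs to a given such link with probability at most $2\cdot4^{-N}$.

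Sum over the $O(1)$ possible links and the $2^N$ queries. Except with probability $O(2^{-N})$, no query meets a later link. In that case all reference answers are correct. The cell at $q$ belongs to a final link, so it is also avoided. ∎

For $d=1$, we use only $F_0(y)=-y$ and omit the trunk. We let $q$ be the destination and set $\nu(y)=\operatorname{clip}_{[-1,1]}(4(q-y)/r)$. Properties 1 and 2 still hold.

### C.2 Infinitely many hidden choices in one game

A *gadget* is a field $F=W\nu$, where $W$ is deterministic and $O(1)$-Lipschitz. We require $W\ge r/4$ everywhere, $W=r/4$ on every possible $B(q,r/4)$, and $W(y)=\|y\|$ for $\|y\|\ge3$. Consequently,

$$
F(y)=-y\quad(\|y\|\ge3),\qquad F(y)=q-y\quad(y\in B(q,r/4)).
$$

Take independent gadgets $F_j$ with sufficiently large deterministic parameters $N_j\ge j$. Start with

$$
s_1=\frac{\mathbf 1}{4d},\qquad R_1=\frac1{24d},\qquad f_0(\lambda)=\kappa(s_1-\lambda).
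$$

Obtain $f_j$ by replacing $f_{j-1}$ on $B(s_j,3R_j)$ with $\kappa R_jF_j((\lambda-s_j)/R_j)$. Set

$$
s_{j+1}=s_j+R_jq_j,\qquad R_{j+1}=R_jr_j/12 .
$$

On $B(s_{j+1},3R_{j+1})$, the new field equals $\kappa(s_{j+1}-\lambda)$. Successive replacements therefore match on their boundaries and converge uniformly to a continuous field $f$. Induction gives

$$
f=f_{j-1}\quad\text{and}\quad\|f\|\ge3\kappa R_j
\qquad\text{outside }B(s_j,3R_j). \tag{8}
$$

The only zero of $f$ is $\lim_j s_j$.

Moreover, $\|f\|=O(\kappa)$ on $Y$. If the gadgets are $O(1)$-Lipschitz, then $f$ is $O(\kappa)$-Lipschitz. A sufficiently small $\kappa=\kappa(d)\le1$ thus ensures the conditions of Appendix B.1 in both applications below.

Say that the procedure *misses level $j$* if $\omega_j(m_{2^{N_j}}-s_j)_1\le0$.

**Lemma 7.** For every procedure, there is a realization of the gadgets for which infinitely many levels are missed almost surely. Exact costs are allowed when $d\ge2$.

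*Proof.* Generate Bernoulli observations from independent uniform variables. For $d\ge2$, fix these variables, the procedure's seed, and the earlier gadgets. Running the procedure on $f_j$ then uses one evaluation of $\nu_j$ per epoch. Lemma 6 supplies a reference run. Except with probability $O(2^{-N_j})$, it also equals the run on $f$ for $2^{N_j}$ epochs, because all later modifications are avoided.

For $d=1$, use the run on $f_j$ with $\omega_j=1$ as reference. This case occurs only in C.3, where $W=r/4$ within $2H$ of both possible walks. The reference field therefore differs from $f$ by $O(r_j)$. The runs disagree with probability $O(2^{N_j}r_j)=O(2^{-N_j})$.

In either case, $\omega_j$ is independent of the reference run, the earlier reference runs, and the earlier gadgets, taken together. The reference run thus misses level $j$ with probability at least $1/2$, conditionally on the earlier outcomes. Almost surely this happens infinitely often.

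The disagreement probabilities are summable, so the actual run also misses infinitely many levels almost surely. Fubini's theorem gives a fixed realization. ∎

### C.3 A narrowing corridor and the full proof of Theorem 2

**Lemma 8 (Corridor).** Suppose $b_N\ge\dots\ge b_{N'}\ge H$ and $6b_N+2^d\sum_n b_n^d\le1$. There is a simple axis-parallel arc $\mathcal A\subseteq[0,1]^d$ from $0$, with vertices in $H\mathbb Z^d$ and edges $E_N,\dots,E_{N'}$, such that

$$
\operatorname{dist}(S_n,T_n)\ge b_n/2\qquad(N\le n\le N').
$$

Here $S_n=\{y:y_1\le0\}\cup\bigcup_{m<n}E_m$, and $T_n$ is the subarc beginning at the terminal point of $E_n$.

*Proof.* Build the arc in layers. Layer $i$ first advances by $l_i$ in direction $\mathbf e_1$. It then visits every point of the mesh-$l_i$ grid in the cross-section $[0,1]^{d-1}$ once, sweeping back and forth from a corner to a corner. A complete layer has $(1/l_i+1)^{d-1}$ edges. When $d=1$, it is a single edge.

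Take $l_1$ to be the power of two in $[b_N,2b_N)$. When a new layer begins at edge $n$, halve the mesh if the result is at least $b_n$, and otherwise retain it. Stop at edge $N'$.

The last layer and the layers followed by a halving have total thickness at most $3l_1$. In any other layer, $l_i<2b_n$ at every edge, and there are at least $l_i^{1-d}$ edges. Its thickness is therefore at most the sum of $(2b_n)^d$ over those edges. The whole arc fits in the unit cube.

Suppose $E_n$ lies in layer $i$, so that $l_i\ge b_n$. The half-space and the earlier layers are at least $l_i$ behind $T_n$ in the first coordinate.

Now project along $\mathbf e_1$. The part of $S_n$ in layer $i$ and the part of $T_n$ up to the next cross-section project to vertex-disjoint grid paths. Their distance is at least $l_i$. The rest of $T_n$ is at least $l_{i+1}\ge l_i/2$ ahead of $S_n$. ∎

*Proof of Theorem 2.* Put $c=1/200$ and $b_n=8(cw_n+2H)$. By (6),

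$$
6b_N+2^d\sum_{n=N}^{N'} b_n^d\le2(32c)^d+o(1)<1,
$$

so Lemma 8 applies for large $N$.

Use $F_0(y)=-y$. Let the walk follow its trunk and then $\omega\mathcal A$. Let $\Gamma$ be the union of the trunk, $\mathcal A$, and $-\mathcal A$, and define

$$
W(y)=\max\Big\{\frac r4+(\operatorname{dist}(y,\Gamma)-2H)^+,\
\min\{\|y\|,\,3\|y\|-6\}\Big\}.
$$

This gives a gadget. Within $2H$ of $\Gamma$, we have $W=r/4$ and $\nu$ is $O(1/r)$-Lipschitz. Elsewhere $\nu=-y/\|y\|$ and $W\le\|y\|$. Hence $F$ is $O(1)$-Lipschitz. The resulting $f$ satisfies (4), and therefore (R) with $L=\beta=1$.

Lemma 5 now gives a constant $A_0$ such that

$$
\|f(m_M)\|\le A_0\,\mathrm{err}_M,\qquad
\|m_{2M}-m_M\|\le A_0\,\mathrm{err}_{2M}.
$$

Fix a missed level $j$, omit its index from $N,N',r,H,q$, and reflect coordinates so that $\omega_j=1$. Suppose that

$$
\mathrm{err}_{2^n}\le c\kappa R_jw_n/A_0\qquad(N\le n\le N'). \tag{9}
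$$

Put $y_n=(m_{2^n}-s_j)/R_j$. Then $\|y_{n+1}-y_n\|\le b_n/8$. By (8), $y_n\in B(0,3)$. Either $y_n\in B(q,r/4)$ or $W(y_n)\le cw_n$, and in both cases $\operatorname{dist}(y_n,\Gamma)\le b_n/8$.

We claim that $\operatorname{dist}(y_n,S_n)\le b_n/8$ throughout. At $n=N$ this holds because the level was missed. If it holds at $n$, a point of $\Gamma$ nearest to $y_{n+1}$ is within $3b_n/8$ of $S_n$. That point cannot lie in $T_n$, so it lies in $S_{n+1}$. This proves the claim.

It follows that $y_{N'}$ is at least $3b_{N'}/8\ge6H$ from the end of the arc. However, $cw_{N'}<r/4$ forces $y_{N'}\in B(q,r/4)$, which is within $H$ of that end. Thus (9) fails at every missed level.

Since $R_j$ depends only on earlier parameters and $\psi(2^n)=o(w_n)$, we can choose $N_j$ so that $\psi(2^n)\le c\kappa R_jw_n/A_0$ for all $n\ge N_j$. Lemma 7 completes the proof. ∎

### C.4 Full proof of Theorem 3

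Use the second field in (7). The walks from $0$ and $\omega\mathbf e_1$ stop after their trunks. The walk from $-\omega\mathbf e_1$ continues straight to $0$, where the two indices cancel. The destination is $\omega\mathbf e_1$. Take

$$
W(y)=\max\Big\{\frac r4,\
\min\big\{\|F_0(y)\|,\ 10(\operatorname{dist}(y,\{\pm\mathbf e_1\})-2H)\big\}\Big\}.
$$

This gives a gadget.

In level-$j$ coordinates, consider the slab $0.3\le\omega_jy_1\le0.7$. It is at distance at least $0.3$ from the walks. By Lemma 6 and (8), $f$ is Lipschitz and bounded away from zero on this slab, with constants depending only on $d,N_1,\dots,N_{j-1}$.

Put $y_n=(m_{2^n}-s_j)/R_j$. Suppose $\omega_jy_{n,1}\in[0.4,0.6]$. Points outside the slab are at distance at least $R_j/10$ from $m_{2^n}$, and $f$ is bounded. Thus

$$
\|f(\zeta)-f(m_{2^n})\|\le L_j\|\zeta-m_{2^n}\|\qquad(\zeta\in Y),
$$

where $L_j$ depends only on the same earlier parameters. Lemma 5 gives $\mathrm{err}_{2^n}\ge c_j$, for a constant $c_j>0$ with the same dependence. After decreasing $c_j$, a step $\|y_{n+1}-y_n\|\ge0.2$ also forces $\mathrm{err}_{2^{n+1}}\ge c_j$.

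Choose $N_j$ so that $\psi(M)\le c_j$ for $M\ge2^{N_j}$, and take the game supplied by Lemma 7. On a run where $\mathrm{err}_M\not\to0$, the conclusion is immediate.

Otherwise, Lemma 5 and uniform continuity give $f(m_M)\to0$, so $m_M$ tends to the unique zero of $f$. At every missed level, $\omega_jy_{n,1}$ is nonpositive at $n=N_j$ and eventually exceeds $0.9$. It must either visit $[0.4,0.6]$ or take a step of at least $0.2$. Hence $\mathrm{err}_M\ge\psi(M)$ for some $M\ge2^{N_j}$. Almost surely, infinitely many levels are missed. ∎

## Appendix D: Standard tools

We use the following published results.

- **Azuma–Hoeffding.** Suppose $X_1,\dots,X_m\in[0,1]$ each have conditional mean $\mu$ given the past. Their average differs from $\mu$ by more than $t$ with probability at most $2e^{-2mt^2}$.
- **Brouwer degree** (Deimling, 1985). On a bounded open set, degree is invariant under homotopies having no boundary zero. It is additive over disjoint open subsets containing all zeros.
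- **Hopf's theorem** (Milnor, 1965). For $d\ge2$, two self-maps of the $(d-1)$-sphere are homotopic exactly when their degrees agree.

The following quantitative consequence is also standard.

**Lemma 9.** Let $d\ge2$ and $\mathbb S=\{y:\|y\|=1\}$. Every $\Lambda$-Lipschitz degree-zero map from the boundary of the unit cube to $\mathbb S$ extends to a map from the cube to $\mathbb S$, with Lipschitz constant bounded in terms of $\Lambda$ and $d$. The same holds on the shell between this cube and its concentric half-size cube, when the two boundary degrees agree.

*Proof.* Hopf's theorem gives continuous extensions. By Arzelà–Ascoli, the admissible boundary maps have a finite uniform $1/8$-net consisting of admissible maps. Approximate an extension of each net element within $1/8$ by a Lipschitz map into $\mathbb R^d$.

Any admissible boundary map differs from one of these finitely many maps by at most $1/4$. Extend the difference coordinatewise with the same Lipschitz constant, and truncate it to $[-1/4,1/4]$. The corrected map has the required boundary values and norm at least $5/8$. Dividing by its norm gives the extension. ∎
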